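# Robust closeness testing of quantum distributions: a threshold at $\ell^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust closeness tester has to accept pairs of distributions that are close but not identical. We determine the cost of this task for density operators given by circuits that prepare their purifications. Our bounds are tight up to logarithmic factors in the dimension and the precision, for every Schatten norm $\ell^\alpha$ with $\alpha\neq2$. In unrestricted dimension the query complexity is $\widetilde\Theta(\epsilon^{-\alpha/(\alpha-1)})$ for $1<\alpha<3$, $\alpha\ne2$, and $\widetilde\Theta(\epsilon^{-3/2})$ for $3\le\alpha\le\infty$. The same number of queries suffices to estimate the distance. The algorithm flattens the average of the two states, which need not commute with their difference. The lower bound follows a query algorithm through a space indexed by Young diagrams, and loses no logarithmic factors.

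## 1 Introduction

Closeness testing asks whether two unknown distributions are equal or far apart. Two physical processes are rarely exactly equal, so one would like the test to be *robust*: it should also accept when the distance is slightly below the threshold.

Gilyén and Li (2019) studied this problem for density operators $\rho,\sigma$ with purified quantum query-access. They defined robust $\ell^\alpha$-testing for every $\alpha$ and gave robust testers for $\alpha=2$. To illustrate their method, they also described an $\ell^3$-tester with $O(\epsilon^{-3/2})$ queries in any dimension. That tester is not robust. It measures $\mathrm{Tr}[(\rho-\sigma)^2(\rho+\sigma)]$, which at distance $\epsilon$ can have any order of magnitude between $\epsilon^3$ and $\epsilon^2$. Both the norm and the exponent in this example look like accidents of the construction, and we ask:

> *Is there anything special about $\ell^3$ and $\epsilon^{-3/2}$? How does the cost of robust testing depend on the norm?*

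We show that $\epsilon^{-3/2}$ is the cost of robust $\ell^3$-testing, up to logarithmic factors. Moreover, $\alpha=3$ is exactly the point beyond which increasing $\alpha$ stops helping.

### 1.1 Problem statements

We write $\|\cdot\|_\alpha$ for the Schatten norm, with $\alpha\in[1,\infty]$ fixed. Constants may depend on $\alpha$, and $\widetilde O(Q)$ hides powers of $\log Q$.

**Input model.** We use the model of Gilyén and Li (2019).

**Definition 1 (Purified quantum query-access).** An oracle for a density operator $\rho\in\mathbb C^{n\times n}$ is a unitary $U_\rho$ on registers $A,B$ such that $U_\rho|0\rangle$ has reduced state $\rho$ on $B$. A query applies $U_\rho$ or $U_\rho^\dagger$, possibly controlled. An algorithm must work for every such oracle, whatever the dimension of $A$.

**Property testing problems.** Both of the following must be solved with probability at least $2/3$.

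**Definition 2.** *Robust $\ell^\alpha$-closeness testing* is the task of distinguishing $\|\rho-\sigma\|_\alpha\le0.99\epsilon$ from $\|\rho-\sigma\|_\alpha\ge\epsilon$. *Estimating the $\ell^\alpha$-distance* is the task of computing $\|\rho-\sigma\|_\alpha$ within additive error $\epsilon$.

An estimator with error $\epsilon/300$ is a robust tester. We therefore prove upper bounds for estimation and lower bounds for testing.

### 1.2 Contributions

Reading $\epsilon^{-\alpha/(\alpha-1)}$ as $\infty$ when $\alpha=1$, define

$$
Q_\alpha(n,\epsilon)=
\begin{cases}
\min\{n^{1/\alpha}/\epsilon,\ \epsilon^{-\alpha/(\alpha-1)}\} & 1\le\alpha<2,\\[2pt]
\min\{\sqrt n/\epsilon,\ n^{(3-\alpha)/2}\epsilon^{-\alpha/2},\ \epsilon^{-\alpha/(\alpha-1)}\} & 2<\alpha<3,\\[2pt]
\min\{\sqrt n/\epsilon,\ \epsilon^{-3/2}\} & 3\le\alpha\le\infty.
\end{cases}
$$

For every $\alpha\neq2$ we prove the following.

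- The $\ell^\alpha$-distance can be estimated with $\widetilde O(Q_\alpha(n,\epsilon))$ queries (Theorem 7).
- Robust $\ell^\alpha$-closeness testing requires $\Omega(Q_\alpha(n,\epsilon))$ queries, even if $\sigma$ is known (Theorem 11).

Our hard instances have essentially equal $\ell^2$-distances, so the lower bound says nothing about $\alpha=2$.

| Norm | Earlier bounds for estimation | This work |
|---|---|---|
| $\alpha=1$ | $\Omega\big(\frac{n}{\epsilon\log n+\epsilon^2\log^2n}\big)$ (Wang, 2026) | $\boldsymbol{\Omega(n/\epsilon)}$ |
| $1<\alpha<3$, $\alpha\ne2$ | $O(\epsilon^{-\alpha^2/(\alpha-1)})$ (Liu and Wang, 2025) | $\boldsymbol{\widetilde\Theta(\epsilon^{-\alpha/(\alpha-1)})}$ |
| $3\le\alpha<\infty$ | $O(\epsilon^{-\alpha^2/(\alpha-1)})$ (Liu and Wang, 2025) | $\boldsymbol{\widetilde\Theta(\epsilon^{-3/2})}$ |
| $\alpha=\infty$ | $\widetilde O(\epsilon^{-3/2})$, $\Omega(1/\epsilon)$ (Liu et al., 2026) | $\boldsymbol{\Omega(\epsilon^{-3/2})}$ |

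*Table 1: Query complexities. The last three rows are for unrestricted dimension.*

### 1.3 Techniques

Throughout, $\Delta=(\rho-\sigma)/2$ and $\tau=(\rho+\sigma)/2$. Thus $-\tau\preceq\Delta\preceq\tau$ and $\|\Delta\|_1\le1$.

**Flattening the average state.** Estimating $\|\Delta\|_\alpha$ amounts to counting, with smooth weights, the eigenvalues of $\Delta$ at each scale $\gamma$. Counting with the maximally mixed state costs a factor $\sqrt n$, and we replace this factor by $\gamma^{-1/2}$. Where the eigenvalues of $\tau$ exceed $\gamma$, we flatten them to $\gamma$. Where they do not, $\rho$ and $\sigma$ are already flat enough. The cross terms between these regions involve larger eigenvalues of $\Delta$, and for $\alpha>2$ there are few enough of them.

**Tracking a Young diagram.** For the lower bound we lower $k$ eigenvalues of a maximally mixed state by about $1/D$, in random directions. We compare this with lowering $q^2k$ eigenvalues by about $1/(qD)$, for a constant $q$. The argument has three steps.

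1. The algorithm's state stays close to a polynomial in the amplitudes of the purification, with no complex conjugates.
2. On such polynomials a query adds or removes boxes of a Young diagram. The transition amplitudes of the two ensembles agree to first order.
3. The remaining discrepancy is bounded by a potential that grows by $O(1)$ per query.

### 1.4 Related works on robust closeness testing

**Quantum algorithms.** Liu and Wang (2025) gave dimension-independent estimators for $1<\alpha<\infty$. The $\widetilde O(\epsilon^{-3/2})$ bound at $\alpha=\infty$ is due to Liu et al. (2026), and we include a short proof for completeness. Patel (2026) studies query algorithms for the trace distance and related measures, and we claim no novelty for the upper bound at $\alpha=1$.

Splitting a spectrum into scales and reweighting it appear in the tester for classical distributions of Gilyén and Li (2019). See Huang et al. (2026) for recent scale-dependent algorithms for a single density operator. For $\alpha<2$ our algorithm is a direct use of these ideas. The new ingredient is needed for $2<\alpha<\infty$.

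**Lower bounds.** A sample lower bound $S$ implies a query lower bound $\Omega(\sqrt S)$ (Tang et al., 2025). Wang (2026) combines this with moment matching for many spectral functionals. That route should also give our dimension-independent exponents for $\alpha\le3$, with logarithmic losses. However, our instances for $\alpha>3$ can be distinguished with $O(1/\epsilon^2)$ copies by the tomography of Pelecanos et al. (2026), so on them it gives only $\Omega(1/\epsilon)$.

We borrow from Fanizza et al. (2026) the idea of building hard states from Haar-random projectors, whose tensor moments are explicit. Keeping the oracle's randomness in a hidden register follows Zhandry (2019). Lemma 5 is an algebraic version of the $L^2$ estimate of Hörmander (1965).

### 1.5 Organization of the paper

Section 2 collects our tools. Section 3 gives the estimator and Section 4 the lower bound. Two computations are deferred to Appendices A and B.

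## 2 Preliminaries

### 2.1 Amplitude estimation

A *block-encoding* of $C$ is a unitary with top-left block $C$. Block-encodings can be multiplied and linearly combined. With $O(1)$ queries we can block-encode $\Delta$ and $\tau$, and prepare a purification of $\tau$ (Low and Chuang, 2019; Gilyén and Li, 2019).

If a circuit accepts with probability $p$, then $O(M)$ uses of it and its inverse estimate $p$ within $2\pi\sqrt p/M+\pi^2/M^2$, with probability at least $8/\pi^2$ (Brassard et al., 2002, Theorem 12). We use the following consequence.

**Lemma 3.** *Suppose we have purified access to $\omega$, block-encodings of $C_1,C_2$, and a number $B$ with $\mathrm{Tr}[C_i\omega C_i^\dagger]\le B^2$ for $i=1,2$. Then $O(\frac B\delta\log\frac1\nu)$ uses suffice to estimate $\mathrm{Re}\,\mathrm{Tr}[C_1\omega C_2^\dagger]$ within $\delta$, with probability $1-\nu$.*

*Proof.* We may assume $B\le1$. If $\delta\ge B^2$, output $0$. Otherwise let $C_\pm=(C_1\pm C_2)/2$. The target is the difference of the probabilities $\mathrm{Tr}[C_\pm\omega C_\pm^\dagger]\le B^2$. Estimate both with $M=O(B/\delta+\delta^{-1/2})=O(B/\delta)$, and take medians. ∎

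It is enough to implement $C_1,C_2$ within operator-norm error $\delta/10$. This changes the target by at most $\delta/4$, and in the nontrivial case it at most doubles $B$.

### 2.2 Quantum singular value transformation

For $0<\gamma\le1$, call $f:\mathbb R\to\mathbb R$ *$\gamma$-smooth* if it is even or odd and $|f^{(j)}|\le C^{j+1}(j!)^2\gamma^{-j}$ for all $j\ge0$, where $C$ is a constant.

**Lemma 4.** *Given a block-encoding of a Hermitian $X$ and a $\gamma$-smooth $f$, we can block-encode $f(X)/(2C)$ within error $\zeta<1/2$ with $O(\gamma^{-1}\log^2(1/\zeta))$ uses.*

*Proof.* By Jackson's theorem (Cheney, 1966, Chapter 4), for $p\ge2j$ some polynomial of degree $p$ approximates $f$ on $[-1,1]$ within $(\pi/p)^j\sup|f^{(j)}|$. Take $j=\lceil\ln(1/\zeta)\rceil$ and $p=\Theta(j^2/\gamma)$, and keep the part with the parity of $f$. A real even or odd polynomial of degree $p$, bounded by $1$ on $[-1,1]$, can be applied with $p$ uses (Gilyén et al., 2019, Corollary 18). ∎

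From now on we suppress known constant normalizations such as $2C$.

### 2.3 Polynomials in a matrix variable

Let $\mathcal P$ be the space of polynomials in the entries $z_{bx}$ of an $r\times m$ matrix $Z$. Polynomials never involve complex conjugates. The Fischer norm is $\|f\|_F^2=\mathbb E|f(G)|^2$, where $G$ has independent standard complex Gaussian entries. In this norm, $\partial_{bx}$ is adjoint to multiplication by $z_{bx}$.

For a Young diagram $\lambda$, let $\eta_\lambda$ be the product of its hook lengths. The *content* $c(\square)$ of a box is its column index minus its row index. Put $(x)_\lambda=\prod_{\square\in\lambda}(x+c(\square))$. We use the following standard facts (Faraut and Korányi, 1990; Goodman and Wallach, 2009).

Under $U(r)\times U(m)$, the space $\mathcal P$ is a sum of inequivalent irreducible subspaces $\mathcal P_\lambda$, over diagrams with at most $\min(r,m)$ rows. Each is an isotypic component for either factor alone, and has dimension $(r)_\lambda(m)_\lambda/\eta_\lambda^2$. The entries of the Schur functor $\mathbb S_\lambda(Z)$ form an orthogonal basis of $\mathcal P_\lambda$, with squared norms $\eta_\lambda$. If $Z$ is a submatrix of a Haar-random $D\times D$ unitary, Schur orthogonality gives

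$$
\mathbb E|f(Z)|^2=\sum_\lambda\frac{\|f_\lambda\|_F^2}{(D)_\lambda}. \tag{1}
$$

Let $\Omega_D$ be the operator that multiplies $\mathcal P_\lambda$ by $(D)_\lambda$.

If a box $\square$ of content $c$ can be added to $\lambda$, put $\kappa_\lambda(c)=\eta_\lambda/\eta_{\lambda+\square}$. This is a probability distribution, and (Kerov, 1993)

$$
\sum_c\kappa_\lambda(c)\frac{z}{z+c}=\prod_{\square\in\lambda}\Big(1-\frac1{(z+c(\square))^2}\Big)^{-1}. \tag{2}
$$

Expanding at $z=\infty$ shows that its first three moments are $0$, $|\lambda|$ and $2\sum_\square c(\square)$. If $\lambda$ has at most $r$ rows, then $\pi_\lambda(c)=(1+c/r)\kappa_\lambda(c)$ is therefore a probability distribution with mean $|\lambda|/r$. We write $\mathbb E_\lambda$ for its expectation.

The projector $P_\lambda$ onto $\mathcal P_\lambda$ has reproducing kernel $s_\lambda(ZZ'^\dagger)/\eta_\lambda$, where $s_\lambda$ is the Schur polynomial. Pieri's rule thus gives $\sum_{b,x}z_{bx}P_\lambda\partial_{bx}=\sum_\square P_{\lambda+\square}/\kappa_\lambda(c)$. By Schur's lemma and a comparison of traces,

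$$
\sum_{b,x}\|(z_{bx}f)_{\lambda+\square}\|_F^2=r(m+c)\,\pi_\lambda(c)\,\|f\|_F^2\qquad(f\in\mathcal P_\lambda). \tag{3}
$$

The next two lemmas are proved in the appendices. Unsubscripted norms of random variables are $L^2$ norms.

**Lemma 5.** *Let $V\in U(D)$ be Haar-random and $p<D$. For $i\le p$ and $j\le D$, let $\varphi_{ij}$ be polynomials in the first $p$ rows of $V$, and put $s=\sum\overline{V_{ij}}\varphi_{ij}$. The orthogonal projection of $s$ onto the polynomials in those rows is $Ps=\sum\Omega_D\partial_{ij}\Omega_D^{-1}\varphi_{ij}$, and*
$$\|s-Ps\|^2\le\frac1{D-p}\sum_{i,j}\|\varphi_{ij}\|^2.$$

**Lemma 6.** *Let $\theta(c)=rc^2/(2r+c)$. If $\lambda$ has at most $r$ rows, then*
$$\mathbb E_\lambda\,\theta(c)^2\le40|\lambda|^2+4\sum_{\square\in\lambda}\theta(c(\square)).$$

## 3 Estimating the $\ell^\alpha$-distance with purified query-access

**Theorem 7.** *For $\alpha\ne2$ and $0<\epsilon\le1/2$, the $\ell^\alpha$-distance of $\rho,\sigma\in\mathbb C^{n\times n}$ can be estimated within $\epsilon$ using $\widetilde O(Q_\alpha(n,\epsilon))$ queries.*

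*Proof.* We write $\|\Delta\|_\alpha^\alpha$ as a sum over scales, give three estimators for one scale, and use the cheapest. Assume first that $\alpha<\infty$. There will be polylogarithmically many calls to Lemma 3, so we can afford to make all of them succeed.

**Reduction to one scale.** It suffices to solve the following task for a small constant $c_0$: given $R\in[\epsilon,1]$ with $\|\Delta\|_\alpha\le R$, find $y$ within $c_0\epsilon R^{\alpha-1}$ of $\|\Delta\|_\alpha^\alpha$. To see this, start from $R=1$. If $y\le(R/3)^\alpha$, then $\|\Delta\|_\alpha\le R/2$, and we halve $R$, answering $0$ once $R<\epsilon$. Otherwise
$$\big|y^{1/\alpha}-\|\Delta\|_\alpha\big|\le c_0\epsilon R^{\alpha-1}/y^{1-1/\alpha}\le\epsilon.$$
Rescaling $\epsilon$ accounts for the factor $2$ between $\Delta$ and $\rho-\sigma$.

Fix an even $1$-smooth function $\chi:\mathbb R\to[0,1]$ that is $0$ for $|x|\le1$ and $1$ for $|x|\ge2$. The usual cutoff built from $e^{-1/x}$ will do. Put
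$$b(x)=\chi(x)-\chi(x/2),\qquad g(x)=|x|^\alpha b(x),\qquad N_\gamma=\mathrm{Tr}\,g(\Delta/\gamma).$$
Let $\gamma_0$ be a small constant times $\epsilon^{\alpha/(\alpha-1)}$, or times $\epsilon/n$ if $\alpha=1$. Summing over the scales $\gamma=2^j\gamma_0\le R$, $j\ge0$, gives
$$\sum_\gamma\gamma^\alpha N_\gamma=\mathrm{Tr}\big[|\Delta|^\alpha\chi(\Delta/\gamma_0)\big].$$
This differs from $\|\Delta\|_\alpha^\alpha$ by at most $\min\{(2\gamma_0)^{\alpha-1},n(2\gamma_0)^\alpha\}\le c_0\epsilon^\alpha/2$.

Put $k_\gamma=(2R/\gamma)^\alpha\ge1$. It remains to estimate each $N_\gamma$ within an error $\xi$ of order $\epsilon k_\gamma/R$, divided by the number of scales. Define
$$h=(g(x)/x)\big|_{x=\Delta/\gamma},\qquad e_s=\chi(2\Delta/s).$$
Then $e_s\,b(\Delta/s)=b(\Delta/s)$, $e_\gamma h=h$, and $\operatorname{rank}e_s\le k_s$. By Lemma 4, every operator below can be block-encoded with $\widetilde O(1/\gamma)$ queries. We count uses of these block-encodings, omitting logarithms. To choose $B$ in Lemma 3 we use
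$$\mathrm{Tr}[CXC^\dagger]\le\|C\|_\infty^2\,\|X\|_\infty\operatorname{rank}C\qquad(X\succeq0). \tag{4}$$

**First estimator.** We have $2\gamma N_\gamma=\mathrm{Tr}[h\rho]-\mathrm{Tr}[h\sigma]$, so $O(1/(\gamma\xi))$ uses suffice.

**Second estimator.** We have $N_\gamma=n\,\mathrm{Tr}[g(\Delta/\gamma)(I/n)e_\gamma]$. By (4) we may take $B^2=O(\min(n,k_\gamma)/n)$, so $O(\sqrt{n\min(n,k_\gamma)}/\xi)$ uses suffice.

**Third estimator, for $\alpha>2$.** Let $H=\chi(\tau/\gamma)^2$ and $L=I-H$. Since $\rho,\sigma\preceq2\tau$, both $L\rho L$ and $L\sigma L$ have operator norm at most $4\gamma$. The function $\phi(x)=\chi(x)/\sqrt{|x|}$ is $1$-smooth, and
$$\tau':=\phi(\tau/\gamma)\,\tau\,\phi(\tau/\gamma)=\gamma H$$
has operator norm at most $\gamma$. We can apply Lemma 3 to these three operators by absorbing $L$ or $\phi(\tau/\gamma)$ into $C_1,C_2$.

Since $\Delta=L\Delta L+H\Delta+L\Delta H$, and $h$ commutes with $\Delta$,
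$$\gamma N_\gamma=\mathrm{Tr}[hL\Delta L]+\mathrm{Tr}[h(I+L)\Delta H].$$
In the second term substitute $\Delta=\gamma f+\sum_s s\,b_s$, where $s=\gamma,2\gamma,\dots$ runs up to $R$ and
$$f=(\Delta/\gamma)(I-\chi(\Delta/\gamma)),\qquad b_s=(\Delta/s)\,b(\Delta/s).$$
Inserting the operators $e_s$ and using cyclicity of the trace, we get
$$
N_\gamma=\frac{\mathrm{Tr}[hL\rho Le_\gamma]-\mathrm{Tr}[hL\sigma Le_\gamma]}{2\gamma}
+\frac{\mathrm{Tr}[h(I+L)f\,\tau'e_\gamma]}{\gamma}
+\sum_s\frac s{\gamma^2}\mathrm{Tr}[b_s\,\tau'\,h(I+L)e_s].
$$
We estimate the real part of each term. For the first three traces, (4) gives $B^2=O(\gamma k_\gamma)$, and we need precision $\gamma\xi$. For the trace indexed by $s$, it gives $B^2=O(\gamma k_s)$, and we need precision $\gamma^2\xi/s$. Because $\alpha>2$,
$$(s/\gamma)^2k_s=(\gamma/s)^{\alpha-2}k_\gamma\le k_\gamma.$$
Each trace therefore takes $O(\sqrt{k_\gamma/\gamma}/\xi)$ uses.

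**Total cost.** Up to constants and logarithms, the query costs of the three estimators are
$$
q_1=\frac{\gamma^{\alpha-2}}{\epsilon R^{\alpha-1}},\qquad
q_2=\frac{k_\gamma^{1/\alpha-1}\sqrt{n\min(n,k_\gamma)}}{\epsilon},\qquad
q_3=\frac{\gamma^{(\alpha-3)/2}R^{1-\alpha/2}}{\epsilon}.
$$
Recall that $\gamma_0\le\gamma\le R$ and $R\ge\epsilon$.

- If $\alpha<2$, then $q_2\le n^{1/\alpha}/\epsilon$. If also $\alpha>1$, then $q_1\le\gamma_0^{\alpha-2}\epsilon^{-\alpha}=O(\epsilon^{-\alpha/(\alpha-1)})$.
- If $\alpha>2$, then $q_2\le\sqrt n\,k_\gamma^{1/\alpha-1/2}/\epsilon\le\sqrt n/\epsilon$.
- If $\alpha\ge3$, then $q_3\le R^{-1/2}/\epsilon\le\epsilon^{-3/2}$.
- If $2<\alpha<3$, then $q_3\le\gamma^{(\alpha-3)/2}\epsilon^{-\alpha/2}=O(\epsilon^{-\alpha/(\alpha-1)})$. The bound $O(n^{(3-\alpha)/2}\epsilon^{-\alpha/2})$ holds for $q_3$ when $\gamma\ge1/n$, and for $q_2$ when $\gamma<1/n$.

**The operator norm.** For $t\ge0$, the function $f_t(x)=\chi(\max(|x|-t,0)/\epsilon)$ is $\epsilon$-smooth. If $\|\Delta\|_\infty\le t$, then $f_t(\Delta)=0$. If $\|\Delta\|_\infty\ge t+2\epsilon$, then $\mathrm{Tr}[f_t(\Delta)^2\omega]$ is at least $1/n$ for $\omega=I/n$. It is at least $2\epsilon$ for $\omega=\tau$, because $\tau\succeq\pm\Delta$. Amplitude estimation separates the two cases with $O(\min\{\sqrt n,\epsilon^{-1/2}\})$ uses, and binary search over $t$ finds $\|\Delta\|_\infty$ within $O(\epsilon)$. ∎

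## 4 Lower bounds for robust testers with purified query-access

### 4.1 The hard ensembles

Let $k\ge1$, $2k\le r\le D/4$, $d=D-k$ and $m\ge2D^2$. Take independent Haar-random $V\in U(D)$ and $W\in U(m)$, and set
$$Y_{bx}=\sum_{j\le d}V_{bj}W_{jx},\qquad |Y\rangle=\sum_{b=1}^r\sum_{x=1}^mY_{bx}|x\rangle_A|b\rangle_B.$$
Let $|\psi\rangle$ be $|Y\rangle$ normalized, and let $\rho$ be its reduced state on $B$. We give $A$ an extra basis vector $x=0$, so that the initial state $|0\rangle$ is orthogonal to $|\psi\rangle$. The oracle is the reflection exchanging these two vectors:
$$U_\rho=I+O_\psi-O_\psi^2,\qquad O_\psi=|\psi\rangle\langle0|+|0\rangle\langle\psi|.$$
We call this ensemble $\mathcal E(k,D)$.

Note that $YY^\dagger=I-E$, where $E=uu^\dagger$ and $u$ is the $r\times k$ submatrix of $V$ in the first $r$ rows and last $k$ columns. The fourth moments of a Haar unitary give
$$\mathbb E\,\mathrm{Tr}E=\frac{rk}D,\qquad\mathrm{Var}(\mathrm{Tr}E)=\frac{rk(D-r)(D-k)}{D^2(D^2-1)}\le\frac{rk}{D^2}. \tag{5}$$

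**Lemma 8.** *There are absolute constants $r_0,C$ such that for $r\ge r_0$, with probability at least $0.99$,*
$$\frac{k^{1/\alpha}}{4D}\le\|\rho-I/r\|_\alpha\le\frac{Ck^{1/\alpha}}D.$$

*Proof.* The last $k$ columns of $V$ are distributed as $G(G^\dagger G)^{-1/2}$ for a Gaussian $D\times k$ matrix $G$. With probability tending to $1$ as $r$ grows, the first $r$ rows of $G$ have operator norm $O(\sqrt r)$, and the least singular value of $G$ is $\Omega(\sqrt D)$ (Vershynin, 2018). Together with (5), this lets us assume $\|E\|_\infty=O(r/D)$ and $\mathrm{Tr}E\ge rk/(2D)$. Now
$$\rho-\frac Ir=\frac{(\mathrm{Tr}E/r)I-E}{r-\mathrm{Tr}E},$$
and the denominator lies in $[r/2,r]$. The numerator has $\ell^\alpha$-norm at most $2k^{1/\alpha}\|E\|_\infty$. Pairing it with the projector onto the range of $E$ and applying Hölder's inequality bounds this norm below by $k^{1/\alpha-1}(1-k/r)\mathrm{Tr}E$. ∎

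Next we show that applying $\langle Y|$ almost preserves the space of polynomials in $Y$.

**Lemma 9.** *Let $F_{bx}\in\mathcal P$ and $\|F\|^2=\sum_{b,x}\|F_{bx}(Y)\|^2$. Then $s=\sum_{b,x}\overline{Y_{bx}}F_{bx}(Y)$ is within $L^2$-distance $3\sqrt k\,\|F\|/D$ of a polynomial in $Y$.*

*Proof.* We first remove the conjugated entries of $W$, and then those of $V$. Define
$$f_{bb'}=\sum_x\Omega_m\partial_{b'x}\Omega_m^{-1}F_{bx},\qquad g_{bj}=\sum_{b'\le r}V_{b'j}f_{bb'}(Y)\quad(j\le D).$$
Fix $V$ and apply Lemma 5 to the first $d$ rows of $W$. Substituting $Y$ for $Z$ commutes with $U(m)$, and hence with $\Omega_m$. By the chain rule, the projection of $\sum_x\overline{W_{jx}}F_{bx}(Y)$ is therefore $g_{bj}$, for $j\le d$. Since the rows of $W$ are orthonormal,
$$\sum_b\sum_{j\le d}\|g_{bj}\|^2\le\|F\|^2. \tag{6}$$
Lemma 5, with $\varphi_{jx}=\sum_b\overline{V_{bj}}F_{bx}(Y)$, also shows that $s$ is within $\|F\|/\sqrt{m-d}\le\|F\|/D$ of
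$$\sum_b\sum_{j\le d}\overline{V_{bj}}g_{bj}=\sum_bf_{bb}(Y)-\sum_b\sum_{j>d}\overline{V_{bj}}g_{bj}. \tag{7}$$

We claim that for $j>d$,
$$\|g_{bj}\|^2\le\frac1{D-r}\sum_{b'}\|f_{bb'}(Y)\|^2.$$
Fix $W$. Each $f_{bb'}(Y)$ is then a polynomial in the top-left $r\times d$ submatrix of $V$, and we decompose it by diagrams $\lambda$. Different diagrams make orthogonal contributions to $g_{bj}$, since they have different types under $U(d)$ acting on the first $d$ columns. For one $\lambda$, column $j$ consists of new variables, so the squared Fischer norms add over $b'$. The result lies in the spaces $\mathcal P_{\lambda+\square}$, and $(D)_{\lambda+\square}\ge(D-r)(D)_\lambda$. The claim follows from (1).

Let $\Gamma=\sum_b\sum_{j>d}\|g_{bj}\|^2$. By unitarity of $V$ and (6), we have $\sum_{b,b'}\|f_{bb'}(Y)\|^2\le\|F\|^2+\Gamma$. Thus $\Gamma\le\frac k{D-r}(\|F\|^2+\Gamma)$, which gives $\Gamma\le2k\|F\|^2/D$.

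Now apply Lemma 5 to the first $r$ rows of $V$. The last sum in (7) is within $\sqrt{\Gamma/(D-r)}\le2\sqrt k\|F\|/D$ of
$$\sum_b\sum_{j>d}\Omega_D\frac{\partial}{\partial V_{bj}}\Omega_D^{-1}g_{bj}.$$
It remains to check that this is a polynomial in $Y$. The polynomials in $Y$, and the span of their products with $V_{1j},\dots,V_{rj}$, are both invariant under $U(r)$ acting on the rows of $V$. Hence both spaces are invariant under $\Omega_D^{\pm1}$, and the derivative maps the second into the first. ∎

### 4.2 Two ensembles that are hard to distinguish

**Theorem 10.** *Let $q\ge2$ be an integer, $k'=q^2k$ and $2k'\le r\le D/4$. Let $D'$ be the least positive integer with $D'(D'-k')\ge q^2D(D-k)$, and let $m=2D'^2$. Distinguishing $\mathcal E(k,D)$ from $\mathcal E(k',D')$, with success probability at least $0.6$ on each, requires $\Omega(D\sqrt{r/k})$ queries.*

*Proof.* We construct one ideal oracle, acting also on a hidden register $\mathcal P$, that approximates both ensembles. Put
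$$a=\frac k{D(D-k)},\qquad a'=\frac{k'}{D'(D'-k')},\qquad T_0=\sqrt{r/a}=\Theta(D\sqrt{r/k}).$$
The choice of $D'$ gives $qD\le D'\le2qD$ and $0\le a-a'\le4a/D$. Both $\sqrt{k/r}/D$ and $\sqrt{k'/r}/D'$ are at most $1/T_0$.

**Step 1: passing to polynomials.** We describe this step for $\mathcal E(k,D)$. It applies equally to the primed parameters. Let $M=Y/\sqrt{rd/D}$. By (5), there is an event $\mathcal G$ of probability at least $1-10^{-4}$ on which $\||\psi\rangle-|M\rangle\|=O(1/T_0)$.

Since $\mathbb S_\lambda$ is multiplicative, each entry of $\mathbb S_\lambda(Y)$ is a sum of $(d)_\lambda/\eta_\lambda$ orthogonal products. Applying (1) to $V$ and $W$, we find that the spaces $\mathcal P_\lambda$ remain orthogonal, and that for $f\in\mathcal P_\lambda$,
$$
\|f(M)\|^2=\|f\|_F^2\prod_{\square\in\lambda}\frac{w(c(\square))}{r(m+c(\square))},\qquad
w(c)=\frac{D(d+c)}{d(D+c)}=1+\frac{aDc}{D+c}.
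$$
For $c\ge-r$ we have $1/2\le w(c)\le2$. Rescaling $f\mapsto f(M)$ by a positive number on each $\mathcal P_\lambda$ gives an isometry $J$ from $\mathcal P$, with the Fischer norm, into $L^2$.

For a real function $v(\lambda,c)$, define $S[v]$ on $f\in\mathcal P_\lambda$ by
$$S[v]f=\sum_\square\frac{v(\lambda,c)}{\sqrt{r(m+c)}}\sum_{b,x}|x,b\rangle\otimes(z_{bx}f)_{\lambda+\square},$$
where $c$ is the content of the added box. Put $O[v]=S[v]\langle0|+|0\rangle S[v]^\dagger$.

By construction $|M\rangle Jf=JS[\sqrt w]f$. Taking adjoints, the projection of $\langle M|JF$ onto the polynomials is $JS[\sqrt w]^\dagger F$. Lemma 9 bounds the remainder by $O(\|F\|/T_0)$. Consequently, for every joint state $F$ of the algorithm and the register $\mathcal P$,
$$\big\|1_{\mathcal G}\big(O_\psi JF-JO[\sqrt w]F\big)\big\|=O(\|F\|/T_0). \tag{8}$$

**Step 2: the ideal oracle.** Let $\mathcal K_\lambda$ be the span of $|0\rangle\otimes\mathcal P_\lambda$ and all the spaces $S[v]\mathcal P_\lambda$. The maps $S[v]$ are $U(r)\times U(m)$-equivariant, so the $\mathcal K_\lambda$ are mutually orthogonal. The operator $O[v]$ preserves each $\mathcal K_\lambda$ and vanishes on their common orthogonal complement. By (3), its norm on $\mathcal K_\lambda$ is $(\mathbb E_\lambda v^2)^{1/2}$.

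Put $v_*=\sqrt{w/\mathbb E_\lambda w}$ and $O_*=O[v_*]$. Then $S[v_*]$ is an isometry, so $U_*=I+O_*-O_*^2$ is unitary. This is the ideal oracle.

Let $\Lambda$ act on $\mathcal P_\lambda$ as the scalar
$$\Lambda(\lambda)=\Big(1+|\lambda|^2+\sum_{\square\in\lambda}\theta(c(\square))\Big)^{1/2}.$$
It preserves $\mathcal K_\lambda$ and is at least $\Lambda(\lambda)$ there. Lemma 6 gives $\mathbb E_\lambda\theta^2\le40\Lambda(\lambda)^2$.

Let $w'$ be the weight for the primed ensemble. We have $w(c)=1+ac-ac^2/(D+c)$ and $ac^2/(D+c)\le\theta(c)/T_0^2$. Using $\mathbb E_\lambda c=|\lambda|/r$, and $|c|\le c^2$ for integers, we obtain
$$
|\mathbb E_\lambda w-1|\le\frac{|\lambda|+\mathbb E_\lambda\theta}{T_0^2},\qquad
|w(c)-w'(c)|\le\frac{(a-a')D|c|+a'c^2}{D+c}\le\frac{5\theta(c)}{T_0^2}.
$$
So $\sqrt w$ and $\sqrt{w'}$ are both within $O(\Lambda(\lambda)/T_0^2)$ of $v_*$ in $L^2(\pi_\lambda)$. Combining this with (8) gives, for either ensemble with its own $J$ and $\mathcal G$,
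$$\|1_{\mathcal G}(O_\psi JF-JO_*F)\|=O\Big(\frac{\|F\|}{T_0}+\frac{\|\Lambda F\|}{T_0^2}\Big). \tag{9}$$

**Step 3: growth of the potential.** Let $\delta(\lambda,c)=\Lambda(\lambda+\square)-\Lambda(\lambda)$. Then
$$0\le\delta(\lambda,c)\le\frac{2|\lambda|+1+\theta(c)}{2\Lambda(\lambda)},$$
so $\mathbb E_\lambda\delta^2=O(1)$ by Lemma 6. Since $v_*\le2$ and
$$[\Lambda,O_*]=S[v_*\delta]\langle0|-|0\rangle S[v_*\delta]^\dagger,$$
both $[\Lambda,O_*]$ and $[\Lambda,U_*]$ have norm $O(1)$.

Run a $T$-query algorithm, with measurements deferred, on $U_*$. Start the hidden register in the constant polynomial $1$, and let $F_j$ be the state after $j$ queries and the gates that follow. These gates commute with $\Lambda$ and $J$, so $\|\Lambda F_j\|=O(j+1)$.

Apply (9) to $F_j$ and to $O_*F_j$. This shows that on $\mathcal G$, replacing the next real query by the ideal one causes error $O(1/T_0+T/T_0^2)$. Both oracles are self-inverse, and a control only restricts the estimate to part of the workspace. The real evolution is unitary for each $V,W$, so the errors add. Its final state $\Psi$ satisfies
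$$\|1_{\mathcal G}(\Psi-JF_T)\|=O(T/T_0+T^2/T_0^2).$$

If $T/T_0$ is below a small constant, this is at most $0.01$. Let $\Pi$ project onto the answer "first ensemble". Success on both ensembles then forces both $\|\Pi F_T\|$ and $\|(I-\Pi)F_T\|$ to be at least $\sqrt{0.6}-0.02>1/\sqrt2$. This contradicts $\|F_T\|=1$. ∎

### 4.3 From the ensembles to robust testing

**Theorem 11.** *For every $\alpha\ne2$ there is $\epsilon_0>0$ such that, for all $n\ge2$ and $\epsilon\le\epsilon_0$, robust $\ell^\alpha$-closeness testing requires $\Omega(Q_\alpha(n,\epsilon))$ queries. This holds even if $\sigma$ is maximally mixed on a known subspace.*

*Proof.* The bound $\Omega(1/\epsilon)$ always holds, because $I/2$ and $\mathrm{diag}(\frac12+\epsilon,\frac12-\epsilon)$ have oracles at distance $O(\epsilon)$.

For the remaining cases take $\sigma=I/r$ on an $r$-dimensional subspace, with a fixed oracle. By Lemma 8, the ensembles of Theorem 10 lie at distances of order $k^{1/\alpha}/D$ and $q^{2/\alpha-1}k^{1/\alpha}/D$ from $\sigma$, with absolute implied constants. Since $\alpha\neq2$, we can fix $q$ and $\beta>0$ so that one distance is at least $2\beta k^{1/\alpha}/D$ and the other is at most $\beta k^{1/\alpha}/(2D)$, each with probability $0.99$.

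Take $D=\lceil\beta k^{1/\alpha}/\epsilon\rceil$. A robust tester then distinguishes the ensembles, and so needs
$$\Omega\big(\sqrt r\,k^{1/\alpha-1/2}/\epsilon\big)\ \text{ queries whenever }\ \max(r_0,2q^2k)\le r\le\min\big(n,\beta k^{1/\alpha}/(4\epsilon)\big). \tag{10}$$

For $\alpha=1$, large $n$ and small $\epsilon$, take $r=n$ and $k=\lfloor n/(2q^2)\rfloor$. This gives $\Omega(n/\epsilon)$.

For $\alpha>1$, let $x,y$ be any reals with $1\le x\le y\le\min(n,x^{1/\alpha}/\epsilon)$. Choose $c_1>0$ so small that $c_2=4q^2c_1\le\min(1,\beta c_1^{1/\alpha}/4)$. If $y$ exceeds a constant, then $k=\lceil c_1x\rceil$ and $r=\lfloor c_2y\rfloor$ satisfy (10), and we get $\Omega(\sqrt y\,x^{1/\alpha-1/2}/\epsilon)$. For bounded $y$ this is the bound $\Omega(1/\epsilon)$ above. We conclude with the following choices.

- If $\alpha<2$, take $x=y=\min(n,\epsilon^{-\alpha/(\alpha-1)})$.
- If $\alpha\ge3$, or if $2<\alpha<3$ and $n\le1/\epsilon$, take $x=1$ and $y=\min(n,1/\epsilon)$.
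- If $2<\alpha<3$ and $n>1/\epsilon$, take $y=\min(n,\epsilon^{-\alpha/(\alpha-1)})$ and $x=(y\epsilon)^\alpha$.

In each case $\sqrt y\,x^{1/\alpha-1/2}/\epsilon=Q_\alpha(n,\epsilon)$. ∎

## 5 Future work and open questions

- Does Theorem 7 hold with the ranks of $\rho$ and $\sigma$ in place of $n$? Our second estimator needs a known subspace containing their supports.
- Can the logarithmic factors in Theorem 7 be removed?
- Does Theorem 11 survive if the complex conjugate of the oracle can also be queried? Step 1 of Theorem 10 relies on the absence of such queries.

## A Removing conjugated entries of a Haar unitary

*Proof of Lemma 5.* For a polynomial $f$ in the first $p$ rows, (1) gives
$$\langle f,s\rangle=\sum_{i,j}\langle z_{ij}f,\Omega_D^{-1}\varphi_{ij}\rangle_F=\sum_{i,j}\langle f,\Omega_D\partial_{ij}\Omega_D^{-1}\varphi_{ij}\rangle.$$
This is the formula for $Ps$.

For the estimate we prove a spectral gap. Left multiplication on $U(D)$ induces derivations $L_{ij}$ with
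$$L_{ij}V_{lx}=\delta_{jl}V_{ix},\qquad L_{ij}\overline{V_{lx}}=-\delta_{il}\overline{V_{jx}}.$$
They satisfy the commutation relations of $\mathfrak{gl}_D$, and $L_{ij}^\dagger=L_{ji}$. Put $K=\sum_{i\le p<l}L_{il}^\dagger L_{il}$. This operator annihilates polynomials in the first $p$ rows. Since the rows of $V$ are orthonormal,
$$\langle s,Ks\rangle=\sum_{i\le p<l}\Big\|\sum_j\overline{V_{lj}}\varphi_{ij}\Big\|^2\le\sum_{i,j}\|\varphi_{ij}\|^2. \tag{11}$$

Consider the Casimir operators $C_p=\sum_{i,j\le p}L_{ij}L_{ji}$ and $C_D$. On an irreducible representation of $\mathfrak{gl}_p$ with highest weight $\nu$, the operator $C_p$ acts as $p|\nu|+\zeta(\nu)$, where $|\nu|=\sum_i\nu_i$ and $\zeta(\nu)=\sum_i\nu_i(\nu_i+1-2i)$. The same holds with $D$ in place of $p$.

Functions of the first $p$ rows are annihilated by $L_{ll'}$ for all $l,l'>p$. On such functions the commutation relations give
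$$2K=C_D-C_p-(D-p)\sum_{i\le p}L_{ii}.$$
On a component of $\mathfrak{gl}_D$-type $\nu$ and $\mathfrak{gl}_p$-type $\nu'$, we have $|\nu|=|\nu'|$, and hence $2K=\zeta(\nu)-\zeta(\nu')$.

Take the part of $s$ coming from the $\mathcal P_\lambda$-components of the $\varphi_{ij}$. By the dual Pieri rule, its types are dominant weights $\nu=\lambda-\mathbf e_j$ and $\nu'=\lambda-\mathbf e_i$, with $j\le D$ and $i\le p$. There are two cases.

If $\nu$ has no negative entry, the component is a polynomial by the Peter–Weyl theorem. It involves only the first $p$ rows, because $L_{ll}$ annihilates it for $l>p$.

Otherwise dominance forces $j=D$, where $\lambda_D=0$. Since $\zeta(\lambda-\mathbf e_i)=\zeta(\lambda)-2(\lambda_i-i)$, the eigenvalue of $K$ on this component is $D+\lambda_i-i\ge D-p$.

Thus $s$ is a polynomial plus a combination of eigenvectors of $K$ with eigenvalues at least $D-p$. The lemma follows from (11). ∎

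## B A fourth-moment bound for the added box

*Proof of Lemma 6.* Let $t=|\lambda|$ and $z=2r$, and write the value of (2) as $e^y$. Every addable box has content at least $-r$, so $0\le y\le\ln2$ and $e^y\le1+y+y^2$. Every box of $\lambda$ has $z+c\ge r+1$, so
$$y\le\sum_{\square\in\lambda}\Big(\frac1{(z+c)^2}+\frac1{(z+c)^4}\Big)\le\frac{2t}{r^2},$$
where $c=c(\square)$ in sums over boxes. Average the identity
$$\frac z{z+c}=1-\frac cz+\frac{c^2}{z^2}-\frac{c^3}{z^3}+\frac{c^4}{z^3(z+c)}$$
over $\kappa_\lambda$ and insert its first three moments. This gives
$$
\sum_c\frac{\kappa_\lambda(c)\,c^4}{z^3(z+c)}
=e^y-1-\frac t{z^2}+\sum_{\square\in\lambda}\frac{2c}{z^3}
\le\frac{4t^2+t}{r^4}+\sum_{\square\in\lambda}\frac{c^2(3z+2c)}{z^3(z+c)^2}.
$$
For $c\ge-r$ we have $3z+2c\le4(z+c)$ and $(1+c/r)\theta(c)^2\le rc^4/(z+c)$. Multiplying the display by $rz^3=8r^4$ therefore yields
$$\mathbb E_\lambda\theta^2\le40t^2+4\sum_{\square\in\lambda}\theta(c(\square)).\qquad∎$$
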